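\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\update}{\mathsf{Update}}
\newcommand{\sample}{\mathsf{Sample}}
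\newcommand{\tsamp}{\mathcal{T}_{\textup{samp}}}
\newcommand{\tup}{\mathcal{T}_{\textup{update}}}
\newcommand{\tinit}{\mathcal{T}_{\textup{init}}}

\title{Quantum Lower Bounds for the Value of a Zero-Sum Game\\
and for Worst-Case Dynamic Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that estimating the value of an $m\times n$ zero-sum game with bounded payoffs to additive error $\eps$ takes $\tOm(\sqrt{m+n}\cdot\eps^{-2})$ quantum queries when $m,n\ge\eps^{-2}$. So does drawing one move from an $\eps$-optimal strategy. Hence the $\tO(\sqrt{m+n}\cdot\eps^{-2.5})$ query bound of Bouland, Getachew, Jin, Sidford and Tian \cite{BGJST23} for a full classical equilibrium can be improved by at most $\eps^{-1/2}$, up to logarithms, even with these much weaker outputs. Our bound extends to smaller games, and for $n\times n$ games it reaches $\tOm(n^2)$ at $\eps=1/n$. We also show that the dynamic Gibbs sampler of \cite{BGJST23} is query-optimal up to logarithms among samplers with worst-case update cost, for matrices that are sufficiently large and tall.
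\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum algorithms for linear and semidefinite programming typically save a square root in the dimension and pay for it in the accuracy. Some of them save further by returning less: an objective value, a sample, or a quantum state in place of a written-out solution. For zero-sum games, Bouland, Getachew, Jin, Sidford and Tian \cite{BGJST23} reduced the price in accuracy, and pointed out that their solver writes down a classical equilibrium at no extra asymptotic cost. This could be a feature of the problem, or it could mean that the solver does more work than a weaker output needs. We therefore ask the following.

\begin{quote}
\emph{How much faster can a quantum game solver be if it only has to report the value, or play a single move? How much faster can its sampler be?}
\end{quote}

We give lower bounds for both questions. For large games, the value alone forces the $\eps^{-2}$ dependence familiar from classical sampling algorithms. For the sampler, the exponents of \cite{BGJST23} are exactly right on large, tall matrices if every update has to be fast.

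\subsection{Zero-sum games}

Let $\Delta^k$ be the probability simplex in $\R^k$. A matrix $\ma\in[-1,1]^{m\times n}$ defines a game with \emph{value}
\[\val(\ma):=\min_{u\in\Delta^m}\max_{v\in\Delta^n}u^\top\ma v.\]
A row strategy $u$ is \emph{$\eps$-optimal} if $\max_j[\ma^\top u]_j\le\val(\ma)+\eps$, and a column strategy $v$ is $\eps$-optimal if $\min_i[\ma v]_i\ge\val(\ma)-\eps$. Both halves of an $\eps$-approximate Nash equilibrium are $\eps$-optimal. Replacing $\ma$ by $-\ma^\top$ if necessary, we take $m\le n$ when discussing games.

An equilibrium can be found with $\tO(n\eps^{-2})$ classical queries \cite{GK95} or $\tO(\sqrt n\,\eps^{-2.5})$ quantum queries \cite{BGJST23}. The recent quantum lower bounds in this model are $\Omega(\sqrt{n/\eps})$ for $m\ge1/\eps$ \cite{Sen26,SJLM26}.

\paragraph{Our result.} We prove a lower bound for all shapes of the matrix and all accuracies.

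\begin{theorem}[informal, see Theorem~\ref{thm:value}]\label{thm:value-informal}
Let $m\le n$, with $m$ and $1/\eps$ at least an absolute constant. A quantum algorithm that estimates $\val(\ma)$ to within $\eps$, or draws one sample from an $\eps$-optimal strategy of either player, needs
\[
\tOm\big(\sqrt n\,\eps^{-2}\big)\text{ if } m\ge\eps^{-2},\qquad
\tOm\big(\sqrt{mn}\,\eps^{-1}\big)\text{ if }\eps^{-1}\le m\le\eps^{-2},\qquad
\tOm\big(\sqrt n\,m^{1.5}\big)\text{ if } m\le\eps^{-1}
\]
queries. No logarithmic factor is lost when $n\ge\min(m,\eps^{-2})^{1.01}$.
\end{theorem}

In particular, a solver with cost $\tO(\sqrt{m+n}\cdot\eps^{-a})+\mathrm{poly}(1/\eps)$ must have $a\ge2$. This applies whether it returns an equilibrium, the value, or a state $\sum_j\sqrt{v_j}\ket j$ for an $\eps$-optimal $v$. Taking $m=n=\eps^{-2}$ shows that a cost of $\tO((m+n)^p\eps^{-a})$ requires $2p+a\ge3$, which is a tradeoff between dimension and accuracy of the kind that \cite{BGJST23} asked about. Finally, their speedup over \cite{GK95} lasts until $\eps\approx1/(m+n)$. For square games, Theorem~\ref{thm:value-informal} shows that at this accuracy no algorithm saves more than a polylogarithmic factor over reading the whole matrix.

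\subsection{Dynamic Gibbs sampling}

The solver of \cite{BGJST23} rests on a data structure for sampling from a slowly changing distribution. We study the version of their sampling maintenance problem in which the update cost is bounded in the worst case. Their formulation allows it to be amortized.

\begin{problem}[Worst-case sampling maintenance]\label{prob:sample}
We are given $\eta\in(0,1]$, an integer $T$, and an oracle for $\ma\in[-1,1]^{m\times n}$. A vector $x\in\R^m$ starts at zero, and requests arrive online. The request $\update(i)$, made at most $T$ times in all, adds $\eta$ to $x_i$. The request $\sample$ asks for a fresh draw, with small constant error, from the Gibbs distribution $p_j\propto\exp([\ma^\top x]_j)$. Initialization may use $\tinit$ queries, each $\update$ may use $\tup$, and each $\sample$ may use $\tsamp$.
\end{problem}

Write $\beta:=\eta T$. For each $k\in[n]$, the method of \cite{BGJST23} stores a hint built from about $k$ samples and achieves
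\begin{equation}\label{eq:upper}
\tsamp=\tO\big(\beta\sqrt{n/k}\big),\qquad \tup=\tO\big(1+\eta\beta\sqrt{nk}\big).
\end{equation}
At $k\approx1/\eta$ both costs are $\tO(\sqrt n\cdot T\eta^{1.5})$. They also hold in the worst case if hints are computed in the background (Appendix~\ref{app:deamortize}). The game solver uses $\eta\approx\eps$ and $T\approx\eps^{-2}$, so it pays $\tO(\sqrt n\,\eps^{-1/2})$ per operation. It was asked in \cite{BGJST23} whether $\tO(\sqrt n)$ is possible.

\paragraph{Our result.} With worst-case updates and enough rows, it is not.

\begin{theorem}[informal, see Theorem~\ref{thm:sampler}]\label{thm:sampler-informal}
Let $\beta\ge12\ln(10n)$, $n\ge T^4\eta^3$ and $m\ge nT^4\eta^3$. Every solution to Problem~\ref{prob:sample} with $\tinit\le\min(n,\sqrt m)/2000$ has $\max(\tsamp,\tup)=\tOm(\sqrt n\cdot T\eta^{1.5})$.
\end{theorem}

Theorem~\ref{thm:sampler} also matches the other points of the curve \eqref{eq:upper}, as long as initialization and updates together use at most $\min(n,\sqrt m)/1000$ queries. These bounds allow unlimited quantum memory.

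\subsection{Related work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{\textbf{Query bounds for games with $\eps^{-2}\le m\le n$}, up to logarithmic factors.}
\label{tab:games}
\begin{tabular}{llll}
\toprule
Reference & Model & Output & Queries\\
\midrule
\cite{GK95} & classical & equilibrium & $\le n\,\eps^{-2}$\\
\cite{vAG19a} & quantum & equilibrium & $\le\sqrt n\,\eps^{-3}$\\
\cite{BGJST23} & quantum & equilibrium & $\le\sqrt n\,\eps^{-2.5}$\\
\cite{SJLM26} & quantum & equilibrium & $\le n\,\eps^{-4/3}$\\
\midrule
\cite{SJLM26} & quantum & equilibrium & $\ge\sqrt n\,\eps^{-0.5}$\\
\cite{Sen26} & quantum & equilibrium or value & $\ge\sqrt n\,\eps^{-0.5}$\\
Theorem~\ref{thm:value-informal} & quantum & equilibrium, value or one move & $\ge\sqrt n\,\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Zero-sum games and linear programs.} Quantum game solvers with square-root dimension dependence begin with \cite{LCW19,vAG19a}; see Table~\ref{tab:games}. Gao, Ji, Li and Wang \cite{GJLW23} developed a related sampler that draws many Gibbs samples at once. On the lower bound side, \cite{LCW19} gave $\Omega(\sqrt n)$ at constant accuracy, and \cite{vAG19b} gave bounds of order $\sqrt n/\eps$ for programs with $n$ constraints in other input models. The closest construction to ours is that of van Apeldoorn, Gily\'en, Gribling and de Wolf \cite{vAGGdW20}. They embed a majority of ORs of majorities in a linear program, and show that its optimum costs $\Omega(\sqrt n\,m^{1.5})$ queries at high precision. We keep their two inner layers. However, each of their two majorities has to be paid for in precision. We replace the outer one by an equally hard function that costs almost no precision, and give a new embedding for it.

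\paragraph{Quantum query lower bounds.} We use the hybrid and adversary methods \cite{BBBV97,Amb02,HLS07}. Our outer function hides its certificates behind limited independence, an idea from the $k$-sum lower bound of Belovs and \v Spalek \cite{BS13}; see also \cite{AKV26}, and \cite{She22} for nearly maximally hard DNF formulas. We analyze it by splitting the Fourier expansion of the algorithm's state according to what the algorithm knows, in the manner of Zhandry \cite{Zha19} and Belovs \cite{Bel26}. Composing a hard function with itself to shrink its description follows Childs, Kimmel and Kothari \cite{CKK12}.

\subsection{Future work}

A factor of $\eps^{-1/2}$ separates Theorem~\ref{thm:value-informal} from the upper bound of \cite{BGJST23}, and we do not close it. Theorem~\ref{thm:sampler-informal} does not cover amortized updates or square matrices. It shows that a faster sampler must make essential use of amortization, of the dimensions of $\ma$, or of the particular requests that a game solver generates.

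\subsection{Organization}

Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:overview} explains the two constructions and derives the main theorems from three propositions, which are proved in Sections~\ref{sec:game} and~\ref{sec:sampler}. Appendix~\ref{app:gate} builds the Boolean gate used in Section~\ref{sec:game}. Appendix~\ref{app:deamortize} verifies \eqref{eq:upper} for worst-case updates.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $\log$ for $\log_2$. The symbols $\tO$ and $\tOm$ suppress polylogarithmic factors in $m,n,T,1/\eps,1/\eta$. For a real function $f$ on a finite vector space over $\F_2$ and a character $\chi$, we put $\hat f(\chi):=\E[f\chi]$, so that $f=\sum_\chi\hat f(\chi)\chi$ and $\sum_\chi\hat f(\chi)^2=\E f^2$.

\paragraph{Access model.} As in \cite{BGJST23}, a query is the unitary $\ket i\ket j\ket s\mapsto\ket i\ket j\ket{s\oplus\ma_{ij}}$. We allow controlled queries and charge for nothing else. The entries of our matrices are dyadic rationals with $O(\log(mn))$ bits.

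\paragraph{Data structure model.} A solution to Problem~\ref{prob:sample} may keep any quantum state between requests. Correctness means the following. For each matrix and each fixed sequence of requests, the joint law of the answers is within total variation distance $0.1$ of a law in which every answer, conditioned on the earlier answers, is within $\ell_1$ distance $0.1$ of the current Gibbs distribution.

\paragraph{The adversary bound.} For partial Boolean functions $f$ and $g$, the composition $f\circ g$ applies $g$ to disjoint blocks of variables and $f$ to the results. It is defined when all of these evaluations are defined. Let $Q$ be bounded-error quantum query complexity and $\Adv$ the general adversary bound. For even $L$, let $\Gap_L$ map $L$-bit strings of weight $L/2$ to $0$ and those of weight $L/2+1$ to $1$.

\begin{proposition}[\cite{Amb02,HLS07,LMRSS11,Kim13}]\label{prop:adv}
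For partial Boolean functions $f,g$ we have $Q(f)=\Theta(\Adv(f))$ and $\Adv(f\circ g)\ge\Adv(f)\Adv(g)$. Also $\Adv(\OR_N)\ge\sqrt N$ and $\Adv(\Gap_L)\ge L/2$.
\end{proposition}

\section{Overview of approach}\label{sec:overview}

\subsection{Hiding a Boolean function in the value of a game}

Consider the regime $m\ge\eps^{-2}$. Divide the columns into $K\approx\eps^{-2}$ groups, and let each group encode one bit, namely whether it contains a column with a bias of about $\eps$. Reading a bit costs $\sqrt{n/K}/\eps$ queries, and $K$ times this is $\sqrt n\,\eps^{-2}$. So we want the value to reveal a function of these bits with query complexity $\Omega(K)$.

Majority will not do, because flipping one of $K$ symmetrically placed bits moves the value by only about $\eps/K$. A hard function with short certificates avoids this loss but causes a different problem. A column whose bias is hard to detect fluctuates by much more than $\eps$, and the column player has to mix many such columns to profit from the bias. We therefore use functions whose certificates are spread evenly over many inputs and can be checked by linear inequalities with a constant margin. Fix $\gamma:=1/32$.

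\begin{definition}[Robust gates and formulas]\label{def:gate}
Let $w\le b$ be powers of two. A \emph{robust gate} of order $b$ is given by a family of $w$-element subsets of $[2b]$, called \emph{tests}. It is the partial function $g$ on $\{0,1\}^{2b}$ such that
\begin{itemize}
\item $g(y)=1$ if there are $b/w$ pairwise disjoint tests on which $y$ is identically $1$;
\item $g(y)=0$ if the average of $y$ over every test is at most $1-\gamma$.
\end{itemize}
A \emph{robust formula} of depth $\ell\ge0$ is a composition $F=g_1\circ\dots\circ g_\ell$ of robust gates of orders $b_1,\dots,b_\ell$. We view it as a tree with $K=\prod_t(2b_t)$ leaves; for $\ell=0$ it is a single variable. Its \emph{size} is the number of pairs consisting of an internal node and a test of its gate.
\end{definition}

Section~\ref{ssec:formula} shows that small robust formulas can be almost maximally hard.

\begin{proposition}\label{prop:formula}
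There is a constant $c_0\in(0,1)$ such that for every integer $n$ and real $\kappa\in[1,n/2]$, some robust formula $F$ has $K\in[c_0\kappa,\kappa]$ leaves, size at most $n/16$, depth $\ell\le1+80\ln\frac{\log n}{\log(n/\kappa)}$, and $\Adv(F)\ge c_0^\ell K$.
\end{proposition}

Sections~\ref{ssec:matrix} and~\ref{ssec:analysis} turn any robust formula into a game.

\begin{proposition}\label{prop:embed}
Let $F$ be a robust formula with depth $\ell$, size $M$ and $K$ leaves. Let $N\ge1$, let $L$ be a power of two with $\sqrt{2K}\le L\le2K$, and put
\[H:=F\circ\OR_N\circ\Gap_L,\qquad\theta:=64^{-\ell-1}/L.\]
There is a randomized map from inputs $\xi$ of $H$ to matrices $\ma\in[-1,1]^{(4K+L)\times(KN+M+2L)}$ with these properties. Once the randomness is fixed, each entry depends on at most one bit of $\xi$. If $H(\xi)=0$ then $\val(\ma)\le0$. If $H(\xi)=1$ then $\val(\ma)\ge\theta$ with probability at least $0.99$.
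\end{proposition}

Together they give our main theorem.

\begin{theorem}\label{thm:value}
There are constants $c,C>0$ such that the following holds for $n\ge m\ge C$ and $0<\eps\le c$. Put
\[d:=\min(m,\eps^{-2}),\qquad\lambda:=\frac{\log(2n)}{\log(2n/d)}\in[1,1+\log d].\]
Suppose that a quantum algorithm performs one of these tasks for every $\ma\in[-1,1]^{m\times n}$:
\begin{enumerate}
\item[(i)] it outputs $\val(\ma)$ to within $\eps$ with probability at least $2/3$;
\item[(ii)] it outputs one move of a specified player, with a law that is within total variation distance $1/3$ of some $\eps$-optimal strategy.
\end{enumerate}
Then it makes at least $c\,\lambda^{-C}\sqrt{nd}\,\min(m,1/\eps)$ queries.
\end{theorem}

Note that $\lambda\le1+1/\zeta$ when $n\ge d^{1+\zeta}$. This gives the last sentence of Theorem~\ref{thm:value-informal}.

\begin{proof}
Set $\ell^*:=1+80\ln\lambda$, $\Lambda:=64^{\ell^*+2}$ and $\kappa:=d/(8\Lambda^2)\le d/64$. Since $\Lambda$ is at most polylogarithmic in $d$, we have $\kappa\ge1$ once $d$ exceeds an absolute constant, which the hypotheses ensure. Take $F$ from Proposition~\ref{prop:formula}. Its depth is $\ell\le\ell^*$, because $n/\kappa\ge2n/d$.

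Let $N:=\lfloor n/(2K)\rfloor$, and let $L$ be the largest power of two that is at most $\min(2K,1/(\Lambda\eps))$. Either $L=2K$, or
\[L>\frac1{2\Lambda\eps}\ge\frac{\sqrt d}{2\Lambda}=\sqrt{2\kappa}\ge\sqrt{2K}.\]
So Proposition~\ref{prop:embed} applies, and $\theta\ge64^{-\ell-1}\Lambda\eps\ge64\eps$. The matrix has at most $6K\le m-1$ rows and at most $n/2+n/16+4K\le n-1$ columns. We may pad it by repeating rows and columns, which does not change the value. A query to it costs at most two queries to $\xi$.

We have $K=\Omega(d/\Lambda^2)$ and $L=\Omega(\Lambda^{-2}\min(d,1/\eps))$, and $\min(d,1/\eps)=\min(m,1/\eps)$. By Proposition~\ref{prop:adv},
\[Q(H)=\Omega\big(c_0^\ell K\sqrt N L\big)=\Omega\big(c_0^{\ell^*}\Lambda^{-3}\sqrt{nd}\,\min(m,1/\eps)\big).\]
This has the claimed form. It remains to show that either task computes $H$ with success probability at least $0.6$, which a constant number of repetitions raises to $2/3$.

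For task (i), compare the estimate with $\theta/2$. This is correct with probability at least $0.99\cdot\frac23$.

For task (ii) and the column player, pad $\ma$ to $m\times(n-1)$ and append a column with all entries $\theta/2$. The new game has value at least $\max(\val(\ma),\theta/2)$. A strategy with weight $p$ on the new column guarantees at most $p\theta/2+(1-p)\val(\ma)$. If it is $\eps$-optimal, then $p\ge31/32$ when $\val(\ma)\le0$, and $p\le1/32$ when $\val(\ma)\ge\theta$. So whether the new column is played reveals $H(\xi)$ with probability at least $0.99(\frac{31}{32}-\frac13)>0.6$.

For the row player, append a row with all entries $\theta/2$ instead. The new value is at most $\min(\val(\ma),\theta/2)$, and a strategy with weight $p$ on the new row concedes at least $p\theta/2+(1-p)\val(\ma)$. The same two bounds on $p$ follow with the cases exchanged.
\end{proof}

\subsection{Forcing a sampler to rebuild its hint}

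Our request sequence has a long first stage and a short second stage. The first stage makes about half of the columns ``high'' and the others ``low'', in such a way that it takes about $\beta/\log n$ queries to tell which is which. The second stage spends about $(\log n)/\eta$ updates on a row that the data structure has not been able to locate. This row lifts all the low columns to the high level, and it also lifts about $k$ of the high ones. These $k$ columns now carry almost all of the Gibbs mass.

The new row is of little help in finding them, since it lifts half of all the columns. Earlier work is of little help either, since it can classify only a small fraction of the columns. The sampler must therefore pay for a fresh search within the second stage. Section~\ref{sec:sampler} proves this in the following form. Put
\[h:=\ln(10n),\qquad R:=\lceil h/\eta\rceil\le2h/\eta,\qquad B:=\min(n,\sqrt m)/1000.\]

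\begin{proposition}\label{prop:tradeoff}
Let $m\ge\beta\ge12h$, and let $1\le k\le n/100$ be an integer. A solution to Problem~\ref{prob:sample} with $\tinit+T\cdot\tup\le B$ satisfies
\[2R\cdot\tup+k\cdot\tsamp\ge\frac{\beta\sqrt{nk}}{12000\,h}.\]
For $k\le R$, this holds even if at most one sample is requested after each update.
\end{proposition}

\begin{theorem}\label{thm:sampler}
Let $m\ge\beta\ge12h$, and consider any solution to Problem~\ref{prob:sample}.
\begin{enumerate}
\item[(a)] If $\tinit+T\cdot\tup\le B$, then for every integer $1\le k\le n/100$,
\[\tsamp=\Omega\big(\beta\sqrt{n/k}\,/\,h\big)\quad\text{or}\quad\tup=\Omega\big(\eta\beta\sqrt{nk}\,/\,h^2\big).\]
\item[(b)] If $n\ge T^4\eta^3$, $m\ge nT^4\eta^3$ and $\tinit\le B/2$, then
\[\max(\tsamp,\tup)=\Omega\big(\sqrt n\cdot T\eta^{1.5}/h^{1.5}\big),\]
even if at most one sample is requested after each update.
\end{enumerate}
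\end{theorem}

\begin{proof}
For (a), one of the two terms on the left in Proposition~\ref{prop:tradeoff} is at least half of the right side.

For (b), the hypotheses give $B\ge\sqrt n\,T^2\eta^{1.5}/1000$, so we are done if $T\cdot\tup>B/2$. Otherwise we apply Proposition~\ref{prop:tradeoff} with $k=R$, which is allowed because $n\ge\beta^4/\eta\ge200h/\eta\ge100R$. It gives $3R\max(\tsamp,\tup)\ge\beta\sqrt{nR}/(12000h)$, and the claim follows from $R\le2h/\eta$.
\end{proof}

\section{Construction of the hard game}\label{sec:game}

\subsection{Small robust formulas}\label{ssec:formula}

We start from a single hard gate with polynomially many tests, which is built in Appendix~\ref{app:gate}.

\begin{lemma}\label{lem:gate}
There is a power of two $b_0\ge2$ such that for each power of two $b\ge b_0$, some robust gate $g$ of order $b$ has at most $b^{37}$ tests and $Q(g)\ge2^{-64}b$.
\end{lemma}

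One gate is enough when $n$ is a large power of $\kappa$. In general we use large gates near the root, where there are few nodes, and smaller gates further down.

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $K_0:=1$ and $\rho_t:=n/K_t$. Given $K_{t-1}$, consider $\min(\rho_{t-1}^{1/40},\kappa/K_{t-1})$. If it is less than $2b_0$, stop and set $\ell:=t-1$. Otherwise let $2b_t$ be the largest power of two not exceeding it, let $g_t$ be the gate of order $b_t$ from Lemma~\ref{lem:gate}, and set $K_t:=2b_tK_{t-1}$.

We always have $K_t\le\kappa$. On stopping, either $\kappa/K_\ell<2b_0$ or $n/K_\ell<(2b_0)^{40}$. In both cases $K=K_\ell\ge(2b_0)^{-40}\kappa$. For a small enough constant $c_0$, Proposition~\ref{prop:adv} gives $\Adv(g_t)\ge2c_0b_t$, and hence $\Adv(F)\ge c_0^\ell K$.

The numbers $\rho_t$ are at least $1$ and at least halve in each step, so the size is at most
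\[\sum_{t=1}^\ell K_{t-1}b_t^{37}\le2^{-37}n\sum_{t=1}^\ell\rho_{t-1}^{-3/40}\le2^{-37}n\sum_{i\ge0}2^{-3i/40}\le\frac n{16}.\]

It remains to bound the depth, and we may assume $\ell\ge1$. If the minimum in step $t$ equals $\kappa/K_{t-1}$, then $K_t>\kappa/2$ and $t=\ell$. So for $t<\ell$ we have $2b_t>\frac12\rho_{t-1}^{1/40}\ge\rho_{t-1}^{1/80}$, using $\rho_{t-1}^{1/40}\ge4$. Thus $\log\rho_t\le\frac{79}{80}\log\rho_{t-1}$ for $t<\ell$. We conclude that $\log(n/\kappa)\le\log\rho_{\ell-1}\le e^{-(\ell-1)/80}\log n$.
\end{proof}

\subsection{The payoff matrix}\label{ssec:matrix}

Fix $F,N,L$ as in Proposition~\ref{prop:embed}, and put $\sigma:=1/L$. Let $G_1$ and $G_2$ be vector spaces over $\F_2$ with $2K$ and $L$ elements. The rows come in two parts, indexed by $G_1\times\{\pm1\}$ and by $G_2$. We write a column as a pair of functions, one on each part.

The tree of $F$ has fewer than $2K$ nodes. Give each node $\nu$ its own character $\chi_\nu$ of $G_1$, and define $\varphi_\nu(z,s):=s\chi_\nu(z)$ on the first part.

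An input of $H$ consists of strings $\xi_{\nu,j}:G_2\to\{0,1\}$, one for each leaf $\nu$ and each $j\in[N]$. Draw independent uniform shifts $\tau_\nu\in G_2$, one for each leaf, and let
\[f_{\nu,j}(z):=\xi_{\nu,j}(z+\tau_\nu)-\tfrac12.\]
The mean of $f_{\nu,j}$ is $\sigma\cdot\Gap_L(\xi_{\nu,j})$. The columns of $\ma$ are as follows.
\begin{enumerate}
\item \emph{Input columns:} $(-\varphi_\nu,\ f_{\nu,j})$ for each leaf $\nu$ and each $j\in[N]$.
\item \emph{Test columns:} for each internal node $\nu$ and each test $S$ of its gate, viewed as a set of children of $\nu$,
\[\frac12\Big(\frac1{|S|}\sum_{\nu'\in S}\varphi_{\nu'}-\gamma\varphi_\nu-(1-\gamma)\sigma,\ \ 0\Big).\]
\item \emph{The root column:} $(\varphi_{\mathrm{root}},\ 0)$.
\item \emph{Cancelling columns:} $(0,\ \pm\chi)$ for each nontrivial character $\chi$ of $G_2$.
\item \emph{The balancing column:} $(1,\ -1)$.
\end{enumerate}
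There are $4K+L$ rows and $KN+M+2L$ columns. All entries lie in $[-1,1]$, and each depends on at most one input bit once the shifts are fixed.

\subsection{Proof of Proposition~\ref{prop:embed}}\label{ssec:analysis}

Fix $\xi$ in the domain of $H$, and let $a_\nu\in\{0,1\}$ be the value computed at node $\nu$. For a leaf, $a_\nu=\max_j\Gap_L(\xi_{\nu,j})$. The next two lemmas complete the proof. In the first, the row player writes all the node values into the Fourier coefficients of a mixed strategy.

\begin{lemma}\label{lem:no}
If $H(\xi)=0$, then $\val(\ma)\le0$.
\end{lemma}

\begin{proof}
Let $\phi:=\sigma\sum_\nu a_\nu\chi_\nu$ on $G_1$. By Parseval, $\E|\phi|\le\sigma\sqrt{2K}\le1$. Hence
\[u_1(z,s):=\frac1{2K}\Big(\max(s\phi(z),0)+\frac{1-\E|\phi|}2\Big)\]
is a probability distribution on the first part of the rows. Under it, $\varphi_\nu$ has mean $\E[\phi\chi_\nu]=\sigma a_\nu$. Let $u$ be the even mixture of $u_1$ and the uniform distribution on the second part.

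Against $u$, an input column earns $\frac\sigma2(\Gap_L(\xi_{\nu,j})-a_\nu)\le0$. A test column earns
\[\frac\sigma4\Big(\frac1{|S|}\sum_{\nu'\in S}a_{\nu'}-\gamma a_\nu-(1-\gamma)\Big).\]
This is at most $0$ when $a_\nu=1$ because the average is at most $1$, and when $a_\nu=0$ by Definition~\ref{def:gate}. The root column earns $\frac\sigma2a_{\mathrm{root}}=0$. The cancelling and balancing columns earn $0$.
\end{proof}

\begin{lemma}\label{lem:yes}
If $H(\xi)=1$, then $\val(\ma)\ge\theta$ with probability at least $0.99$ over the shifts.
\end{lemma}

\begin{proof}
We find a nonnegative combination of columns that is a positive constant vector and has small total weight.

Let $V_0:=\{\mathrm{root}\}$. Suppose that $V_{t-1}$ is a set of nodes of value $1$ at depth $t-1$. At each of them choose the disjoint all-ones tests promised by Definition~\ref{def:gate}, and let $V_t$ be the union of the chosen tests. Every node of $V_{t-1}$ has exactly $b_t$ children in $V_t$, so $|V_\ell|=K/2^\ell$. Let $\Phi_t$ be the average of $\varphi_\nu$ over $\nu\in V_t$.

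The average of the test columns chosen in step $t$ is
\[\tfrac12\big((\Phi_t-\sigma)-\gamma(\Phi_{t-1}-\sigma),\ 0\big).\]
Take this average with weight $2\gamma^{\ell-t}$ for $t=1,\dots,\ell$, and add the root column with weight $\gamma^\ell$. The sum telescopes to
\begin{equation}\label{eq:telescope}
\big(\Phi_\ell-\sigma+\gamma^\ell\sigma,\ 0\big).
\end{equation}

For each $\nu\in V_\ell$ choose $j(\nu)$ with $\Gap_L(\xi_{\nu,j(\nu)})=1$. The average of these input columns is $(-\Phi_\ell,\ \sigma+\varrho)$, where $\varrho$ is a function on $G_2$ with mean zero. Add it to \eqref{eq:telescope}. Then remove $\varrho$ using cancelling columns of total weight $W:=\sum_\chi|\hat\varrho(\chi)|$. This leaves $(-\sigma+\gamma^\ell\sigma,\ \sigma)$. Finally, add the balancing column with weight $\sigma-\gamma^\ell\sigma/2$. Every entry of the result equals $\gamma^\ell\sigma/2$. The total weight used is at most $\frac2{1-\gamma}+1+1+W+\frac12\le5+W$, so
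\begin{equation}\label{eq:value}
\val(\ma)\ge\frac{\gamma^\ell\sigma}{2(5+W)}.
\end{equation}

To bound $W$, note that our choices depend only on $\xi$. For a nontrivial character $\chi$, the shifts multiply the coefficients $\hat f_{\nu,j(\nu)}(\chi)$ by independent uniform signs $\chi(\tau_\nu)$. Also $f_{\nu,j}^2=\frac14$ everywhere. By Cauchy--Schwarz and Parseval,
\[\E_\tau W^2\le L\cdot\E_\tau\sum_\chi\hat\varrho(\chi)^2\le\frac L{4|V_\ell|}\le2^{\ell-1}.\]
Markov's inequality gives $W\le10\cdot2^\ell$ with probability at least $0.99$. In that event \eqref{eq:value} is at least $\sigma/(30\cdot64^\ell)\ge\theta$.
\end{proof}

\section{Lower bound for sampling maintenance}\label{sec:sampler}

This section proves Proposition~\ref{prop:tradeoff}, and we assume its hypotheses throughout.

\subsection{The matrix and the requests}

Let $L$ be the largest even integer with $(L+2)R\le T$. Since $T/R\ge\beta/(2h)\ge6$, we have $L>T/R-4\ge T/(3R)$. Therefore
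\[2\le\frac{\beta}{6h}\le L\le\frac\beta h\le\frac m2.\]
An \emph{instance} $X$ gives each column $j$ a string $\xi_j\in\{0,1\}^L$ and a bit $r_j$. Let $\mathsf P$ be the law under which the columns are independent, with the types below, and $\xi_j$ is uniform given its weight.
\begin{center}
\begin{tabular}{lccc}
\toprule
Type & Weight of $\xi_j$ & $r_j$ & Probability\\
\midrule
low & $L/2$ & $1$ & $1/2$\\
high & $L/2+1$ & $0$ & $1/2-k/n$\\
marked & $L/2+1$ & $1$ & $k/n$\\
\bottomrule
\end{tabular}
\end{center}
The first $L$ entries of column $j$ of $\ma$ are $\xi_j$. One further row $i^*>L$, chosen later, equals $r$. All other rows are zero.

\emph{Stage 1} consists of initialization and $R$ updates to each of the rows $1,\dots,L$. \emph{Stage 2} makes $R$ updates to row $i^*$. It then requests $k$ samples, interleaved with $R$ updates to a zero row; for $k\le R$ we put at most one sample after each update. The two stages use at most
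\[Q_1:=\tinit+T\cdot\tup\le B\qquad\text{and}\qquad Q_2:=2R\cdot\tup+k\cdot\tsamp\]
queries. Let $Y\in[0,1]$ be the number of distinct marked columns among the samples, divided by $k$.

\begin{lemma}\label{lem:many}
For every $i^*$, we have $\E Y\ge1/8$ when $X\sim\mathsf P$.
\end{lemma}

\begin{proof}
The number of marked columns is binomial with integer mean $k$. Its median is then $k$ \cite{JS68}, so it is at least $k$ with probability at least $1/2$. Fix such an instance.

When the samples are requested, all unmarked columns have the same score $[\ma^\top x]_j$, and marked columns have a score larger by $\eta R\ge\ln(10n)$. So the unmarked columns have total Gibbs mass at most $0.1$, and each marked column has mass at most $1/k$. Suppose that each answer has conditional $\ell_1$ error at most $0.1$. Then the $t$-th answer is a new marked column with probability at least $0.85-(t-1)/k$, and averaging over $t\le k$ gives $\E Y\ge0.35$. The permitted total variation error in the joint law lowers this to at worst $0.25$.
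\end{proof}

\subsection{Removing the hidden row from the first stage}

By deferring measurements and padding, we may treat the two stages as unitary circuits with $Q_1$ and $Q_2$ queries. The first circuit does not depend on $i^*$. In the \emph{modified run}, row $i^*$ reads as zero during Stage 1 and takes its true value during Stage 2.

\begin{lemma}\label{lem:hybrid}
There is a choice of $i^*$ for which the modified run has $\E Y\ge0.12$ when $X\sim\mathsf P$.
\end{lemma}

\begin{proof}
This is the hybrid argument of \cite{BBBV97}. Fix $X$, and let $\psi_t$ be the state of the modified run just before query $t$ of Stage 1. It does not depend on $i^*$. Let $\Pi_i$ project onto queries to row $i$. The final states of the true and modified runs are at distance at most $2\sum_{t\le Q_1}\norm{\Pi_{i^*}\psi_t}$. By Cauchy--Schwarz, the average of this bound over $i^*\in\{L+1,\dots,m\}$ is at most $2Q_1/\sqrt{m-L}<0.005$.

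So for some $i^*$, the distance averaged over $X\sim\mathsf P$ is less than $0.005$. The distance between two unit vectors bounds the total variation distance between their measurement outcomes. The claim now follows from Lemma~\ref{lem:many}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tradeoff}}

Fix this $i^*$ and consider only the modified run. We apply the adversary argument of \cite{Amb02} to the following pair of instances. Choose $J\in[n]$ uniformly, and draw the other columns as under $\mathsf P$. Make column $J$ a random low column to obtain $X^0$. Then change a uniformly random zero of $\xi_J$, in row $I$, to a one. Call the result $X^1$; in it, column $J$ is marked. For every instance $X$,
\begin{equation}\label{eq:coupling}
\begin{aligned}
\Pr[X^0=X,\ J=j]&=\tfrac2n\,\mathsf P(X)\cdot\mathbf 1[j\text{ is low in }X],\\
\Pr[X^1=X,\ J=j]&=\tfrac1k\,\mathsf P(X)\cdot\mathbf 1[j\text{ is marked in }X].
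\end{aligned}
\end{equation}
Given $(X^0,J)$, the row $I$ is uniform over $L/2$ possibilities. Given $(X^1,J)$, it is uniform over $L/2+1$. Let $\psi(X)$ be the current state on instance $X$. We track
\[D:=\E\norm{\psi(X^0)-\psi(X^1)}^2.\]

\paragraph{After Stage 1, $D\le0.004$.} At this point $\psi$ depends only on the independent strings $\xi_1,\dots,\xi_n$. It is a sum of vector-valued functions that each depend on at most $Q_1$ of them. So its Efron--Stein decomposition $\psi=\sum_S\psi_S$ involves only sets $S\subseteq[n]$ with $|S|\le Q_1$. Writing $\E_j$ for the average over $\xi_j$ under $\mathsf P$, we get
\[\sum_{j}\E_{\mathsf P}\norm{\psi-\E_j\psi}^2=\sum_S|S|\,\E_{\mathsf P}\norm{\psi_S}^2\le Q_1.\]
The vector $\E_J\psi$ is the same at $X^0$ and $X^1$. Given $J=j$, the even mixture of the laws of $\xi_j$ in $X^0$ and $X^1$ is exactly its law under $\mathsf P$. Hence
\[D\le2\sum_{a\in\{0,1\}}\E\norm{(\psi-\E_J\psi)(X^a)}^2=\frac4n\sum_j\E_{\mathsf P}\norm{\psi-\E_j\psi}^2\le\frac{4Q_1}n\le0.004.\]

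\paragraph{Each query in Stage 2 adds at most $12/(L\sqrt{nk})$.} Let $\Pi_{ij}$ project onto queries to entry $(i,j)$. The two oracles differ only at $(I,J)$, so a query changes $D$ by at most $4\,\E[\norm{\Pi_{IJ}\psi(X^0)}\norm{\Pi_{IJ}\psi(X^1)}]$. By \eqref{eq:coupling} and $\sum_{i,j}\norm{\Pi_{ij}\psi(X)}^2\le1$,
\[\E\norm{\Pi_{IJ}\psi(X^0)}^2\le\frac4{nL},\qquad\E\norm{\Pi_{IJ}\psi(X^1)}^2\le\frac2{kL}.\]
The bound follows from Cauchy--Schwarz, as $4\sqrt8<12$. Other gates leave $D$ unchanged.

\paragraph{After Stage 2, $D\ge0.01$.} Consider the event that $J$ is among the $k$ samples. By \eqref{eq:coupling}, its probability on $X^0$ is at most $2k/n\le0.02$. On $X^1$ its probability equals $\E Y$ under $X\sim\mathsf P$, which is at least $0.12$ by Lemma~\ref{lem:hybrid}. Thus $\E\norm{\psi(X^0)-\psi(X^1)}\ge0.1$, and $D\ge0.01$ by Jensen's inequality.

\medskip
The three estimates give $Q_2\ge L\sqrt{nk}/2000\ge\beta\sqrt{nk}/(12000h)$. \qed

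\begin{thebibliography}{vAGGdW20}
\small
\bibitem[AKV26]{AKV26} A.~Ambainis, M.~Kokainis and J.~Vihrovs. Elementary proofs of quantum lower bounds for element distinctness, $k$-sum and $k$-distinctness. arXiv:2610.32693, 2026.
\bibitem[Amb02]{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64, 2002.
\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem[Bel26]{Bel26} A.~Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133, 2026.
\bibitem[BGJST23]{BGJST23} A.~Bouland, Y.~Getachew, Y.~Jin, A.~Sidford and K.~Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. \emph{ICML}, 2023. arXiv:2301.03763.
\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
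\bibitem[BS13]{BS13} A.~Belovs and R.~\v Spalek. Adversary lower bound for the $k$-sum problem. \emph{ITCS}, 2013.
\bibitem[CKK12]{CKK12} A.~Childs, S.~Kimmel and R.~Kothari. The quantum query complexity of read-many formulas. \emph{ESA}, 2012.
\bibitem[GJLW23]{GJLW23} M.~Gao, Z.~Ji, T.~Li and Q.~Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. \emph{NeurIPS}, 2023.
\bibitem[GK95]{GK95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18, 1995.
\bibitem[HLS07]{HLS07} P.~H{\o}yer, T.~Lee and R.~\v Spalek. Negative weights make adversaries stronger. \emph{STOC}, 2007.
\bibitem[JS68]{JS68} K.~Jogdeo and S.~Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.} 39, 1968.
\bibitem[Kim13]{Kim13} S.~Kimmel. Quantum adversary (upper) bound. \emph{Chicago J. Theor. Comput. Sci.}, 2013.
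\bibitem[LCW19]{LCW19} T.~Li, S.~Chakrabarti and X.~Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. \emph{ICML}, 2019.
\bibitem[LMRSS11]{LMRSS11} T.~Lee, R.~Mittal, B.~Reichardt, R.~\v Spalek and M.~Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.
\bibitem[Ove83]{Ove83} M.~Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.
\bibitem[Sen26]{Sen26} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.31.2, 2026.
\bibitem[She22]{She22} A.~Sherstov. The approximate degree of DNF and CNF formulas. \emph{STOC}, 2022.
\bibitem[SJLM26]{SJLM26} A.~Sannia, B.~Jasser, S.~Lloyd and R.~Menta. Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580, 2026.
\bibitem[vAG19a]{vAG19a} J.~van Apeldoorn and A.~Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
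\bibitem[vAG19b]{vAG19b} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. \emph{ICALP}, 2019.
\bibitem[vAGGdW20]{vAGGdW20} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling and R.~de Wolf. Quantum SDP-solvers: Better upper and lower bounds. \emph{Quantum} 4, 2020.
\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\end{thebibliography}

\appendix

\section{A hard robust gate}\label{app:gate}

We prove Lemma~\ref{lem:gate}. Let $b$ be a sufficiently large power of two. Let $w$ be the power of two in $[32\log b,64\log b)$, and let $r:=w/32$. Then $w$ divides $b$, and $2(r+1)\le w/10$. The gate will ask whether a string $z\in\{0,1\}^b$ splits into codewords along one of a fixed list of partitions.

\paragraph{The code.} A Hamming ball of radius $w/10$ in $\F_2^w$ has at most $2^{0.47w}$ points. By the Gilbert--Varshamov bound, some linear code has dimension at least $w/2$ and minimum distance greater than $w/10$. Let $\mathcal C$ be its dual. Then $|\mathcal C|\le2^{w/2}$, and any $2(r+1)$ coordinates of a uniform word of $\mathcal C$ are independent and uniform. A ball of radius $\gamma w$ has at most $2^{0.3w}$ points. So a uniform word of $\F_2^w$ is within distance $\gamma w$ of $\mathcal C$ with probability at most $2^{-w/5}\le b^{-6}$.

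\paragraph{The partitions.} Let $\pi$ be a partition of $[b]$ into ordered blocks of size $w$. For $S\subseteq[b]$, let $\load_\pi(S)$ be the largest number of points of $S$ in one block. We claim that there is a list of $b^4$ partitions such that
\begin{equation}\label{eq:spread}
\text{whenever }|S|\le2^{-64}b,\text{ fewer than $b$ partitions in the list have }\load_\pi(S)\ge r.
\end{equation}
Choose them independently and uniformly. For a fixed such $S$, one partition has load at least $r$ with probability at most $b\binom wr2^{-64r}\le b2^{-w}\le b^{-31}$. The probability that at least $b$ of them do is at most $(b^4\cdot b^{-31})^b<2^{-b}$. A union bound over $S$ proves the claim.

\paragraph{The gate.} Index the $2b$ inputs by $[b]\times\{0,1\}$. For each block $(i_1,\dots,i_w)$ of each listed partition, and each $c\in\mathcal C$, include the test $\{(i_1,c_1),\dots,(i_w,c_w)\}$. There are at most $b^5\cdot2^{w/2}\le b^{37}$ tests. Let $g$ be the resulting robust gate.

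Encode $z\in\{0,1\}^b$ by $y(z)_{i,a}:=\mathbf 1[z_i=a]$. A query to $y(z)$ costs one query to $z$. Let $\mu_\pi$ be the law of $z$ that puts independent uniform codewords on the blocks of $\pi$. If $\pi$ is listed and $z\sim\mu_\pi$, then $g(y(z))=1$. If $z$ is uniform, then $g(y(z))=0$ with probability at least $1-1/b$, by a union bound over at most $b^5$ blocks.

Suppose that an algorithm computes $g$ with $q\le2^{-64}b$ queries. Run on $y(z)$, it accepts with probability at least $2/3$ under every listed $\mu_\pi$, and with probability at most $1/3+1/b$ under the uniform law. We show that this is impossible.

\paragraph{The lower bound.} Use the phase oracle $\mathcal O\ket i=(-1)^{z_i}\ket i$, with an extra index on which it acts trivially. The state after $t$ queries is a vector-valued function $\psi_t$ of $z$, with $\psi_{t+1}=U_{t+1}\mathcal O\psi_t$ for fixed unitaries $U_{t+1}$. It has an expansion
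\[\psi_t=\sum_{|S|\le t}\hat\psi_t(S)\chi_S,\qquad\chi_S(z):=(-1)^{\sum_{i\in S}z_i},\qquad\sum_S\big\lVert\hat\psi_t(S)\big\rVert^2=1.\]
Fix a listed $\pi$. Write $\norm\cdot_0$ and $\norm\cdot_\pi$ for the $L^2$ norms under the uniform law and under $\mu_\pi$. If $S\ne S'$ both have load at most $r+1$, then $S\triangle S'$ meets some block in between $1$ and $2(r+1)$ points, so $\E_{\mu_\pi}[\chi_S\chi_{S'}]=0$. Hence
\begin{equation}\label{eq:isometry}
\norm f_\pi=\norm f_0\quad\text{if $\hat f$ is supported on sets of load at most $r+1$.}
\end{equation}

Let $P$ be the operator that keeps only the Fourier coefficients of load at most $r$, and put
\[E_t:=\psi_t-P\psi_t,\qquad\omega_t(\pi):=\sum_{S:\,\load_\pi(S)\ge r}\big\lVert\hat\psi_t(S)\big\rVert^2.\]
Since $P$ commutes with each $U_t$, we have $E_0=0$ and
\begin{equation}\label{eq:recursion}
E_{t+1}=U_{t+1}\big(\mathcal OE_t+(\mathcal OP-P\mathcal O)\psi_t\big).
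\end{equation}
The oracle sends $\ket i\chi_S$ to $\ket i\chi_{S\triangle\{i\}}$. The commutator $\mathcal OP-P\mathcal O$ does the same up to sign when the loads of $S$ and $S\triangle\{i\}$ are $r$ and $r+1$ in some order, and gives zero otherwise. So $(\mathcal OP-P\mathcal O)\psi_t$ is supported on sets of load at most $r+1$, and its uniform norm is at most $\sqrt{\omega_t(\pi)}$. By \eqref{eq:isometry}, the same bound holds in $\norm\cdot_\pi$.

The operators $\mathcal O$ and $U_{t+1}$ are unitary for each $z$, so they preserve both norms. It follows from \eqref{eq:recursion} that $\norm{E_q}_0$ and $\norm{E_q}_\pi$ are at most $\sum_{t<q}\sqrt{\omega_t(\pi)}$. Let $\Pi$ be the accepting projector. By \eqref{eq:isometry}, $\norm{\Pi P\psi_q}_\pi=\norm{\Pi P\psi_q}_0$, and therefore
\[\sqrt{2/3}-\sqrt{1/3+1/b}\le\norm{\Pi\psi_q}_\pi-\norm{\Pi\psi_q}_0\le2\sum_{t<q}\sqrt{\omega_t(\pi)}.\]
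By \eqref{eq:spread}, the average of $\omega_t(\pi)$ over the list is at most $b^{-3}$. So the right side has average at most $2qb^{-3/2}\le2b^{-1/2}$. This is a contradiction for large $b$. \qed

\section{Worst-case updates for the hint-based sampler}\label{app:deamortize}

We check that \eqref{eq:upper} holds for Problem~\ref{prob:sample}, with $\tinit=0$, when $\beta\ge1$. This is the standard technique of rebuilding in the background \cite{Ove83}, applied to the sampler of \cite{BGJST23}. It is used only to show that Theorem~\ref{thm:sampler} is tight.

For a vector $x$, let $p$ be the Gibbs distribution and $Z:=\sum_j\exp([\ma^\top x]_j)$. Call $(q,\tZ)$ a \emph{$C$-hint} for $x$ if $q\in[1/n,1]^n$, $q\ge p$, $\norm q_1\le Cn/k$ and $Z\le\tZ\le CZ$. For constant $C$ and $\norm x_1\le\beta$, a $C$-hint for $x$ supports two operations.
\begin{enumerate}
\item A sample from $p$, with inverse-polynomial error, takes $\tO(\beta\sqrt{n/k})$ queries \cite[Proposition~2]{BGJST23}.
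\item With $\tO(\beta\sqrt{nk})$ queries and high probability, one obtains a $C_0$-hint for $x$, where $C_0$ does not depend on $C$ \cite[Lemmas~3 and~4]{BGJST23}. The new $q$ comes from $\tO(k)$ samples. The new $\tZ$ comes from the acceptance probability of the rejection sampler. This probability is $\Theta(Z/(\tZ\norm q_1))$ with absolute constants, and amplitude estimation \cite{BHMT02} finds it to within a factor of two.
\end{enumerate}

If $(q,\tZ)$ is a $C_0$-hint for $x$ and $\norm{x'-x}_1\le4$, then $(\min(e^8q,1),e^4\tZ)$ is an $e^8C_0$-hint for $x'$. Divide the updates into phases of length $\lceil1/\eta\rceil$, and let $x^{(t)}$ be the vector at the start of phase $t$. One phase moves $x$ by at most $2$ in $\ell_1$. So a $C_0$-hint for $x^{(t-1)}$ serves, after rescaling, throughout phase $t$.

During phase $t$, use that hint to answer sample requests. Also use it to run the second operation on a frozen copy of $x^{(t)}$, spreading the queries evenly over the updates of the phase. The result is ready for phase $t+1$. The first phase uses the exact hint for $x=0$, which needs no queries. Each update then makes $\tO(1+\eta\beta\sqrt{nk})$ queries, and a union bound over the phases gives correctness.

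\end{document}
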